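# The Cost of Discovering a Distance Function in PAC-Optimal Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC exploration algorithms for continuous MDPs are handed a distance function. We determine, up to polynomial factors, the total cost of exploration (TCE) of an agent that knows only that the optimal value function is Lipschitz in *some* member of a family of distance functions. The family and the dynamics are arbitrary. Polynomial TCE is possible exactly when an ordered analogue of the packing number is polynomial. If performance is checked once per horizon instead of at every step, the criterion changes and the cost can drop exponentially. We also settle the case in which only the Lipschitz constant is unknown: finite TCE is achievable, but the best bound is half-exponential in the size of the problem.

## 1 Introduction and Motivation

An agent in a continuous space may never see the same state twice, so it must decide which past experiences bear on the present one. PAC-optimal algorithms leave this decision to the user, who supplies a distance function. Pazis and Parr (2016) bound the resulting cost of exploration by a covering number. They point out that a user's first choice of distance may be wrong, and that even a Lipschitz constant is rarely available. They close by asking for distance functions to be discovered automatically.

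Discovery is hard because a wrong distance function need not produce any evidence against itself. If it places a valuable action next to a poor one, the agent never tries the valuable action, and everything it observes agrees with its beliefs. The agent must therefore keep taking actions that it believes to be bad. Yet a PAC guarantee permits only finitely many significantly suboptimal steps.

Randomization offers a way out. A bad action taken with small enough probability fits within the tolerance $\epsilon$, and so costs nothing. Now suppose that the evidence lies at the end of a corridor of bad actions. Once the agent has entered the corridor, the guarantee applies afresh, so the next step must again be improbable. Free exploration is possible, but it is exponentially slow in the horizon.

We show that these two options, paying for exploration and waiting for free exploration, account for the whole problem. For every family of distance functions, the optimal TCE is polynomially related to

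$$\mathsf S+\mathsf K+\min\{\mathsf E,\Gamma\}.$$

Here $\mathsf S$ and $\mathsf E$ are unordered and ordered generalizations of the packing number, $\mathsf K$ is an entropy, and $\Gamma$ is the slowdown of free exploration.

The consequences are sharpest when the distance is known up to scale. The agent can guess the Lipschitz constant, but it must pay for its guess even on the smoothest problems, and it pays a power of $\Gamma$ when the guess is too small. Balancing the two gives a bound $g$ whose composition $g\circ g$ is exponential. No polynomial or quasi-polynomial bound is possible, although a bound of $2^{n^{o(1)}}$ is.

## 2 Background

We consider a single agent in an MDP with discount factor $\gamma$ and horizon $H=1/(1-\gamma)\ge2$. There are no resets and no update delays. The state space is arbitrary, and each state has a finite set of actions, of any size. Rewards may be random. They are scaled to $[0,1-\gamma]$, so values lie in $[0,1]$. We take $0<\epsilon\le1/2$.

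Write $z=(s,a)$ for a state-action, $Q^*$ and $V^*$ for the optimal value functions, and $\mathrm{gap}_t=V^*(s_t)-Q^*(z_t)$. Let $\mathcal F_t$ be the observed history up to and including $s_t$. The loss of a possibly randomized algorithm at time $t$ is

$$\mathrm{loss}_t=V^*(s_t)-\mathbb E\Big[\sum_{i\ge0}\gamma^ir_{t+i}\,\Big|\,\mathcal F_t\Big]=\mathbb E\Big[\sum_{i\ge0}\gamma^i\,\mathrm{gap}_{t+i}\,\Big|\,\mathcal F_t\Big].\tag{1}$$

The second equality follows by telescoping the Bellman equation.

**Definition 2.1** (Pazis and Parr 2016). *The **TCE** is $\sum_{t\ge0}(\mathrm{loss}_t-\epsilon)_+$.*

The sample complexity of Kakade (2003) counts the steps with $\mathrm{loss}_t>\epsilon$. It is at least the TCE, and at tolerance $2\epsilon$ it is at most $\mathrm{TCE}/\epsilon$. Our results therefore apply to it as well.

## 3 Auditing the Cost of Exploration

TCE inspects the agent at every step. To isolate the effect of this requirement, we make the frequency of inspection a parameter.

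**Definition 3.1.** *For an integer $\Delta\ge1$, the times $0,\Delta,2\Delta,\dots$ are **audits**, and*

$$\mathrm{TCE}_\Delta=\sum_{t\text{ an audit}}(\mathrm{loss}_t-\epsilon)_+,\qquad \Gamma=\exp\Big(\frac{H\ln^2(H/\epsilon)}{\Delta}\Big).$$

Ordinary TCE is the case $\Delta=1$. When $\Delta\ge H\ln(H/\epsilon)$, the agent is judged about once per horizon, as in episodic learning, and $\Gamma\le H/\epsilon$.

Our lower bounds pass from realized gaps to conditional losses through the following lemma.

**Lemma 3.2.** *Consider the first $n$ audits at or after a stopping time, and let $Y_t=\sum_{i<\Delta}\gamma^i\mathrm{gap}_{t+i}$. If the sum of $Y_t$ over these audits is at least $8\epsilon n$ with probability at least $1/2$, then $\mathrm{TCE}_\Delta\ge\epsilon n$ with probability at least $1/4$.*

## 4 Overview

Our algorithm never selects a distance function. It keeps weights on candidate value functions and predicts with their weighted median. Candidates that disagree with the median may challenge it. A challenge is settled by a short trajectory, which we call a test, after which weight changes hands.

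The main difficulty is to design a test from which an accurate candidate is sure to profit. Only $Q^*$ is smooth, so the Bellman backups of other candidates may be arbitrary, and regression is of no use. Following a single candidate's policy may refute that candidate alone. We instead bracket the candidates between upper and lower quantiles, and use a different bracket at each step of the test. Each bracket is formed after setting aside the outliers of the next one. The mass set aside then adds up over the horizon instead of compounding.

Tests can be paid for, in which case $\mathsf E$ limits their number. They can also be run for free, at the price of being abandoned at almost every audit.

## 5 Definitions and Assumptions

Each state-action has a feature $x(z)$ in a set $X$, and the agent sees the features of the available actions. We write $f(z)$ for $f(x(z))$. The agent is given a nonempty family $\mathcal D$ of pseudometrics on $X$.

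**Definition 5.1.** *$\mathcal L(\mathcal D)$ is the set of functions $X\to[0,1]$ that are 1-Lipschitz in at least one member of $\mathcal D$. An MDP **fits** $\mathcal D$ if $Q^*(z)=f(z)$ for some $f\in\mathcal L(\mathcal D)$ and all $z$.*

Nothing is assumed about transitions, and the features need not be Markov.

**Definition 5.2.** *For $0<\rho<1$, a point $x$ is **$\rho$-isolated** from a set $Z$ if some $d\in\mathcal D$ has $d(x,y)>\rho$ for all $y\in Z$.*

1. *The **isolation number** $\mathsf S(\rho)$ is the largest size of a set in which each point is $\rho$-isolated from the rest.*
2. *The **ordered isolation number** $\mathsf E(\rho)$ is the largest length of a sequence in which each point is $\rho$-isolated from its predecessors.*
3. *The **entropy** $\mathsf K(\rho)$ is the logarithm of the largest size of a subset of $\mathcal L(\mathcal D)$ whose pairwise sup-norm distances exceed $\rho$.*

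Different points may be isolated by different distance functions. If $\mathcal D$ has one member, $\mathsf S$ and $\mathsf E$ both equal its packing number. All three quantities may be infinite.

An arbitrary $X$ may have no room for a corridor. For our characterization we therefore let features carry a small discrete label, such as an operating mode.

**Definition 5.3.** *An MDP **fits $\mathcal D$ with tags** if each state-action also has a visible tag in $\{1,\dots,\lceil1/\epsilon\rceil\}$, and on each tag $Q^*$ agrees with a member of $\mathcal L(\mathcal D)$. $\mathrm{TCE}^*_\Delta(\mathcal D)$ is the infimum of those $b$ for which some algorithm has $\mathrm{TCE}_\Delta\le b$ with probability at least $4/5$ on every such MDP.*

Tags only strengthen our upper bounds. Our results on unknown Lipschitz constants do not use them.

For a failure probability $\delta$, the algorithm uses the parameters

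$$\rho=\frac1{\lceil2200H^2/\epsilon\rceil},\quad\theta=40H\rho,\quad\omega=2\theta+9\rho,\quad\ell=\Big\lceil H\ln\frac1\rho\Big\rceil,\quad\chi=\frac{\epsilon}{8H\ell},\quad\delta'=\frac{\delta\epsilon}{4H}.$$

## 6 Learning Without a Distance Function

A **learner** for $\mathcal D$ fixes a largest subset $F\subseteq\mathcal L(\mathcal D)$ with pairwise distances above $\rho/2$. If $Q^*$ is within $\rho/2$ of a member of $\mathcal L(\mathcal D)$, then some $f^\circ\in F$ is within $\rho$ of $Q^*$. In that case we call the learner **valid**. We abbreviate $\mathsf S=\mathsf S(\rho)$.

The learner keeps weights $w(f)$, initially $1/|F|$, and $\hat Q(z)$ denotes a weighted median of the values $f(z)$. A function **dissents** at a state if $|f(z)-\hat Q(z)|>\theta+2\rho$ for some available $z$. A **challenge** is an available $z$ together with a sign. It defines the sets

$$W=\{f:\pm(f(z)-\hat Q(z))>\theta\},\qquad W'=\{f:\pm(f(z)-\hat Q(z))\le0\}.$$

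We require $W\neq\emptyset$. Since $\hat Q$ is a median, $w(W')\ge w(W)$.

Set $p=\rho/(64\mathsf S\ell)$, $\eta=\rho/(8H)$ and $\kappa=2p\rho^2$.

**Algorithm 1: Test**

1. Draw a challenge, with state-action $z_0$, so that every dissenter lies in $W$ with probability at least $\rho/(16\mathsf S)$.
2. Let $q$ give mass $1/2$ to each of $W$ and $W'$, in proportion to $w$ within each.
3. Set $G_\ell=F$. For $h=\ell-1,\dots,0$, define
$$U_h(x)=\max\{u:q\{f\in G_{h+1}:f(x)\ge u\}\ge p\},$$
$$L_h(x)=\min\{u:q\{f\in G_{h+1}:f(x)\le u\}\ge p\},$$
$$G_h=\{f\in G_{h+1}:L_h-2\rho\le f\le U_h+2\rho\text{ on all of }X\}.$$
4. Take $z_0$. For $h=1,\dots,\ell-1$, take an available $z_h$ that maximizes $U_h$. Let $r_h$ be the reward for $z_h$, and put $u_h=U_h(z_h)$, $l_h=L_h(z_h)$, $u_\ell=1$ and $l_\ell=0$.
5. For $h<\ell$, set
$$A_h^+=u_h-r_h-\gamma u_{h+1}-5\rho,\qquad I_h^+=\{f\in G_{h+1}:f(z_h)\ge u_h\},$$
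$$A_h^-=r_h+\gamma l_{h+1}-l_h-5\rho,\qquad I_h^-=\{f\in G_{h+1}:f(z_h)\le l_h\}.$$
6. With $\tau_h^\pm(f)=p\,\mathbf 1\{f\in I_h^\pm\}/q(I_h^\pm)\in[0,1]$, set
$$Z(f)=\sum_{h<\ell}\gamma^h\big(\tau_h^+(f)A_h^++\tau_h^-(f)A_h^-\big),\qquad\Phi(f)=e^{\kappa-\eta Z(f)}.$$
7. Multiply $w(f)$ by $1-\lambda_f+\lambda_f\Phi(f)$. Here $\lambda_f$ is $1$ on $W$, $w(W)/w(W')$ on $W'$, and $0$ elsewhere.

If a test is abandoned, the weights are left unchanged. If nothing dissents, no test is started.

## 7 Paid and Free Exploration

Let $\mathcal D_0\subseteq\mathcal D_1\subseteq\cdots$ be a finite or infinite sequence of families, each with its own learner. Learner $0$ is **paid**, and may be omitted. The others are **free**. A subscript $j$ marks the quantities of learner $j$. Define $\alpha_0=1$ and

$$\alpha_j=\frac{\chi^{1+\lceil\ell/\Delta\rceil}}{2j^2}\quad(j\ge1),\qquad B_j=\Big\lceil\frac{1024\,\mathsf S_j^2\,\ell}{\alpha_j\rho^4}\ln\frac{4(j+1)^2|F_j|}{\delta'}\Big\rceil\quad(j\ge0).$$

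**Definition 7.1.** *The paid learner's **shortlist** contains the functions that have dissented in at most $B_0$ of its earlier rounds. It is **unsure** if two shortlisted functions differ by more than $2\theta+8\rho$ on an available action. It predicts with any shortlisted function, or with $0$ if there is none. A free learner predicts with its median.*

**Definition 7.2.** *Two learners **clash** if their predictions differ by more than $2\omega$ on an available action. Learner $i$ is **discarded** once it has clashed with some $j>i$ more than $2B_j$ times.*

The numbers $B_j$ increase without bound, so some learner always remains.

**Algorithm 2: Policy execution, at each step**

1. If the step is an audit and a free test is under way, abandon the test with probability $1-\chi$.
2. If a test is still under way, take its next action.
3. Otherwise, if the paid learner is unsure, start a test for it. This step is a **round** of the paid learner.
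4. Otherwise the step is a **round** of every free learner. Record all clashes. Start at most one test, choosing learner $j\geq1$ with probability $\chi/(2j^2)$. If no test starts, act greedily on the prediction of the lowest learner not yet discarded.

## 8 Analysis

All proofs are in the appendix. In the first two lemmas, $\rho$ is the reciprocal of any integer greater than one.

**Lemma 8.1.** *$\mathsf S(\rho)\le\mathsf E(\rho)$ and $\mathsf K(3\rho)\le\rho^{-1}\mathsf E(\rho)\ln(1/\rho)$.*

**Lemma 8.2.** *Let $q$ be a finitely supported measure on $\mathcal L(\mathcal D)$, let $X'\subseteq X$, and let $U:X'\to[0,\infty)$. If $q\{f:f(x)>U(x)\}\le p$ for every $x\in X'$, then*

$$q\{f:f(x)>U(x)+2\rho\text{ for some }x\in X'\}\le8\,\mathsf S(\rho)\,p/\rho.$$

*The mirror statement holds for lower bounds $L:X'\to(-\infty,1]$.*

**Lemma 8.3.** *Algorithm 1 is well defined, and $\sum_fq(f)\Phi(f)\le1$ on every trajectory. If the learner is valid, then $\mathbb E[1/\Phi(f^\circ)]\le e^{-\kappa}$ given any past and any challenge.*

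**Lemma 8.4.** *With probability at least $1-\delta'$, for every valid learner $j$, its function $f^\circ$ dissents in at most $B_j$ of its rounds. Whether or not it is valid, the paid learner has at most $(B_0+1)\mathsf E_0(\rho)/\rho$ rounds.*

**Theorem 8.5.** *Suppose that learner $j$ is valid. Then with probability at least $1-\delta$, Algorithm 2 has*

$$\mathrm{TCE}_\Delta\le2H\ln\frac4\delta\cdot\Big(\frac{\ell(B_0+1)\mathsf E_0(\rho)}{\rho}+4jB_j\Big).$$

*The first term is absent if the paid learner is omitted.*

A paid learner alone thus costs $\mathsf E\,\mathsf S^2\mathsf K$ times a polynomial in $H/\epsilon$ and $\ln(1/\delta)$. For a free learner alone, $\mathsf E$ is replaced by $\Gamma^{O(1)}$.

Say that an algorithm **loses $b$** on an MDP if $\mathrm{TCE}_\Delta\ge b$ with probability at least $1/4$.

**Theorem 8.6.** *Let $\epsilon=\xi^8$, where $1/\xi\ge16H$ is an integer. Fix $\mathcal D$ and any algorithm. Among the MDPs that fit $\mathcal D$ with tags:*

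*(a) On one, the algorithm loses $\epsilon\lfloor\mathsf S(\xi)/(2\Delta)\rfloor$.*

*(b) If $\mathsf S(\xi)$ is finite, then on one it loses $\epsilon\big\lfloor\mathsf K(7\xi)\big/\big(\Delta\ln(32\,\mathsf S(\xi)/\xi)\big)\big\rfloor$.*

*(c) Suppose $\Delta\le H\ln(1/\epsilon)/32$ and $2\le n\le\mathsf E(\xi)$. There are finite two-action MDPs $M_0,\dots,M_{n-1}$ with common transitions such that the algorithm loses $\epsilon n/32$ on $M_0$, or loses $\epsilon\Gamma^{1/128}$ on some other $M_i$. In $M_0$, $Q^*$ depends on the tag alone.*

*An infinite bound means that every finite amount is lost on some MDP.*

Our main theorem identifies three sources of cost:

1. $\mathsf S$ is the cost of searching among alternatives that are on offer together.
2. $\mathsf K$ is the cost of acquiring the information that describes $Q^*$.
3. $\min\{\mathsf E,\Gamma\}$ is the cost of alternatives that appear one after another. The agent either pays to examine each one or waits for free exploration.

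**Theorem 8.7.** *There are absolute constants $c,C>0$ with the following property. Let $\Psi(r)=\mathsf S(r)+\mathsf K(r)+\min\{\mathsf E(r),\Gamma\}$. For every family $\mathcal D$, every $\epsilon$ as in Theorem 8.6, and every $\Delta\le1/\epsilon$,*

$$\Psi(7\epsilon^{1/8})^{c}\ \le\ \frac{1+\mathrm{TCE}^*_\Delta(\mathcal D)}{\epsilon}\ \le\ \Big(\frac{\Psi(\epsilon^2)}{\epsilon}\Big)^{C}.$$

The difference between the two radii disappears when we ask about polynomial bounds.

**Corollary 8.8.** *Consider families indexed by a size parameter $n$.*

*(a) $\mathrm{TCE}^*_1$ is polynomial in $(n,H,1/\epsilon)$ if and only if $\mathsf E(r)$ is polynomial in $(n,1/r)$.*

*(b) For $\Delta=\lceil H\ln(H/\epsilon)\rceil$, $\mathrm{TCE}^*_\Delta$ is polynomial if and only if $\mathsf S(r)$ and $\mathsf K(r)$ are.*

Finally, let $X=[0,1]^D$ for a fixed $D$, with no tags and $\Delta=1$. Suppose that $Q^*$ is $\Lambda$-Lipschitz in the features, where $\Lambda\geq1$ is unknown. Call a nondecreasing function $g$ with $g(n)\ge n$ **attainable** if some algorithm that is not told $\Lambda$ has, on every such MDP, $\mathrm{TCE}\le g(\max\{\Lambda,H,1/\epsilon\})$ with probability at least $4/5$.

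**Theorem 8.9.** *There is a constant $C$, depending only on $D$, for which the following hold.*

*(a) For any guess $\Lambda_0\ge1$, one algorithm has, with probability at least $4/5$, TCE at most $(\Lambda_0H/\epsilon)^C$ if $\Lambda\le\Lambda_0$, and at most $(\Gamma\Lambda H/\epsilon)^C$ otherwise.*

*(b) Let $\epsilon$ be as in Theorem 8.6, and let $b\ge1$. An algorithm that has $\mathrm{TCE}\le b$ with probability at least $4/5$ whenever $\Lambda=1$ loses $\epsilon\Gamma^{1/128}$ on some MDP with $\Lambda\le b/\epsilon^2$.*

*(c) Every attainable $g$ satisfies $g(g(n)^3)\ge\exp(n^{1/9})$ for all large $n$. Conversely, if $g$ is nondecreasing, with $g(n)\ge n$ and $g(g(n))\ge\exp(n^2)$, then $g^C$ is attainable.*

## 9 Discussion

The algorithm of Theorem 8.9(a) needs only that $Q^*$ be close to a Lipschitz function. It therefore has finite TCE, with any prescribed confidence, whenever $Q^*$ is continuous. Randomization is essential. Against a deterministic algorithm, the proof of part (b) yields an arbitrarily large loss.

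### Particular families

**Finite lists.** The points that a fixed $d$ isolates from their predecessors form a packing for $d$. Hence $\mathsf E$ is at most the sum of the packing numbers, and choosing among polynomially many good candidates has polynomial cost.

**Relevant variables.** On $[0,1]^D$, take the maximum norm over an unknown set of $k$ coordinates. The indicator vectors of these sets give $\mathsf S\ge\binom Dk$, while $\mathsf E(r)\le\binom Dk(1+1/r)^k$. Up to a polynomial, nothing improves on trying every subset.

**Linear transformations.** On the unit ball, take $d_u(x,y)=|\langle u,x-y\rangle|$ for unit vectors $u$. Each has packing number $O(1/r)$. However, $e^{\Omega(D)}$ unit vectors have pairwise inner products at most $1/2$, so $\mathsf S(r)=e^{\Omega(D)}$ for $r<1/2$. Discovering even one relevant direction has exponential cost.

**Parities.** On $\{0,1\}^D$, take $d_u(x,y)=\langle u,x-y\rangle\bmod2$. A point isolated from $Z$ lies outside the affine span of $Z$, so $\mathsf E\le D+1$. Discovery has polynomial cost, although there are $2^D$ candidates and their pointwise maximum has $2^D$ separated points.

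### Discontinuities

Let $X$ be a grid of $2^b$ points in $[0,1]$, and allow one jump at an unknown location $v$:

$$d_v(x,y)=|x-y|+\mathbf 1\{v\text{ separates }x\text{ from }y\}.$$

Listing the grid in order gives $\mathsf E=2^b$. Of three points within distance $r$, the middle one cannot be isolated, so $\mathsf S(r)=O(1/r)$. Also, $\mathsf K(r)=O(b+r^{-1}\ln(2/r))$. One unlocated discontinuity thus rules out TCE polynomial in $b$. With one audit per horizon, the cost is polynomial.

## 10 Related Work

Exploration with a known metric was studied by Kakade, Kearns, and Langford (2003) and by Pazis and Parr (2013; 2016). Song and Sun (2019) and Sinclair, Banerjee, and Yu (2019) give episodic guarantees from Lipschitz continuity of $Q^*$. When the metric is known, these methods have better exponents than ours.

The closest work on unknown metrics is that of Song et al. (2024). They learn a representation in episodic problems whose latent dynamics are Lipschitz in total variation. They also exhibit a class of representations for which Lipschitz optimal values do not suffice. Amortila et al. (2024) give related hard classes. These lower bounds concern particular constructions, whereas Theorem 8.7 covers every family. Diuk, Li, and Leffler (2009), Maillard, Munos, and Ryabko (2011), and Lattimore, Hutter, and Sunehag (2013) select among models or Markov representations, at a cost polynomial in their number.

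The quantities $\mathsf S$ and $\mathsf E$ are metric versions of the star number (Hanneke and Yang 2015) and the eluder dimension (Russo and Van Roy 2013). Li et al. (2022) compare those two notions. Lemma 8.1 adapts a halving argument for binary classes (see Hanneke 2024). Lemma 8.2 resembles the bounds on disagreement coefficients of Hanneke and Yang (2015) and Foster et al. (2021). Wen and Van Roy (2013) show that a small eluder dimension and realizability of $Q^*$ suffice in deterministic systems. In stochastic systems this fails even for linear classes (Weisz, Amortila, and Szepesvári 2021), so our upper bounds do not follow from general eluder theory.

We borrow weighted majority voting (Littlestone and Warmuth 1994), mistake trees (Littlestone 1988), and the conversion of online guarantees into confidence sets (Abbasi-Yadkori, Pál, and Szepesvári 2012). Our rule for discarding learners is Lepski's (1990) method.

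Bubeck, Stoltz, and Yu (2011) and Hadiji (2019) study unknown smoothness in bandits, where its price in regret is polynomial. For countable classes of environments, Lattimore and Hutter (2011) show that deterministic agents cannot be strongly asymptotically optimal. Cohen, Catt, and Hutter (2019) show that randomized, interruptible expeditions achieve this property. Our free tests use that idea, and Theorem 8.6 shows how slow any such scheme must be. Corridors are a classical obstacle to undirected exploration (Whitehead 1991). Here they constrain every algorithm, including one that knows the transitions. Half-exponential bounds arise from a similar two-case argument in circuit complexity (Miltersen, Vinodchandran, and Watanabe 1999).

## 11 Future Work

Our bounds match up to polynomials, and we have not determined their exact exponents. The lower bounds take $\epsilon$ to be polynomially small in $1/H$, so the slowdown at coarser accuracy remains open.

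Our learners enumerate a cover of $\mathcal L(\mathcal D)$, and the guarantees are statistical. It would be useful to find families for which a test can be computed quickly, and to let concurrent agents share a learner under delayed updates.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2012. Online-to-confidence-set conversions and application to sparse stochastic bandits. In *AISTATS*.

Amortila, P.; Foster, D. J.; Jiang, N.; Krishnamurthy, A.; and Mhammedi, Z. 2024. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904.

Bubeck, S.; Stoltz, G.; and Yu, J. Y. 2011. Lipschitz bandits without the Lipschitz constant. In *ALT*.

Cohen, M. K.; Catt, E.; and Hutter, M. 2019. A strongly asymptotically optimal agent in general environments. In *IJCAI*.

Diuk, C.; Li, L.; and Leffler, B. R. 2009. The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. In *ICML*.

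Foster, D. J.; Rakhlin, A.; Simchi-Levi, D.; and Xu, Y. 2021. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In *COLT*.

Hadiji, H. 2019. Polynomial cost of adaptation for X-armed bandits. In *NeurIPS*.

Hanneke, S. 2024. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. In *COLT*.

Hanneke, S., and Yang, L. 2015. Minimax analysis of active learning. *JMLR* 16.

Kakade, S. M. 2003. *On the Sample Complexity of Reinforcement Learning*. Ph.D. Dissertation, University College London.

Kakade, S.; Kearns, M.; and Langford, J. 2003. Exploration in metric state spaces. In *ICML*.

Lattimore, T., and Hutter, M. 2011. Asymptotically optimal agents. In *ALT*.

Lattimore, T.; Hutter, M.; and Sunehag, P. 2013. The sample-complexity of general reinforcement learning. In *ICML*.

Lepski, O. V. 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

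Li, G.; Kamath, P.; Foster, D. J.; and Srebro, N. 2022. Understanding the eluder dimension. In *NeurIPS*.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound. *Machine Learning* 2.

Littlestone, N., and Warmuth, M. K. 1994. The weighted majority algorithm. *Information and Computation* 108.

Maillard, O.-A.; Munos, R.; and Ryabko, D. 2011. Selecting the state-representation in reinforcement learning. In *NIPS*.

Miltersen, P. B.; Vinodchandran, N. V.; and Watanabe, O. 1999. Super-polynomial versus half-exponential circuit size in the exponential hierarchy. In *COCOON*.

Pazis, J., and Parr, R. 2013. PAC optimal exploration in continuous space Markov decision processes. In *AAAI*.

Pazis, J., and Parr, R. 2016. Efficient PAC-optimal exploration in concurrent, continuous state MDPs with delayed updates. In *AAAI*.

Russo, D., and Van Roy, B. 2013. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*.

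Sinclair, S. R.; Banerjee, S.; and Yu, C. L. 2019. Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151.

Song, Y.; Wu, L.; Foster, D. J.; and Krishnamurthy, A. 2024. Rich-observation reinforcement learning with continuous latent dynamics. arXiv:2405.19269.

Song, Z., and Sun, W. 2019. Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475.

Weisz, G.; Amortila, P.; and Szepesvári, C. 2021. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*.

Wen, Z., and Van Roy, B. 2013. Efficient exploration and value function generalization in deterministic systems. In *NIPS*.

Whitehead, S. D. 1991. A complexity analysis of cooperative mechanisms in reinforcement learning. In *AAAI*.

## Appendix A: Upper Bounds

A *bin* is one of the $1/\rho$ intervals of length $\rho$ that partition $[0,1]$. We repeatedly use the following observation. If $f\in\mathcal L(\mathcal D)$ and $|f(x)-f(y)|>\rho$ for all $y\in Z$, then $x$ is $\rho$-isolated from $Z$.

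### Proof of Lemma 8.1

The first inequality is immediate. For the second, start from a finite set $P\subseteq\mathcal L(\mathcal D)$ with pairwise distances above $3\rho$. While two functions remain, choose a point $x_t$ at which two of them differ by more than $3\rho$. Keep only the functions whose value at $x_t$ lies in the most popular bin. At least a fraction $\rho$ survives each step, so there are at least $\ln|P|/\ln(1/\rho)$ steps.

One of the two functions, say $f_t$, has $f_t(x_t)$ farther than $\rho$ from the bin kept at step $t$. At every earlier step its value lay in the kept bin. The points whose steps kept a given bin therefore form an ordered isolated sequence. Hence there are at most $\mathsf E(\rho)/\rho$ steps. ∎

### Proof of Lemma 8.2

Points with $U(x)>1$ contribute nothing. Fix a bin. Consider the functions $f$ that have a witness $x\in X'$ with $U(x)$ in this bin and $f(x)>U(x)+2\rho$, and fix one witness for each. Let $\mu$ be their mass. It suffices to show that $\mu\le8\mathsf Sp$.

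Suppose otherwise. Draw $n=2\mathsf S+2\le4\mathsf S$ of these functions independently, in proportion to $q$, and let $x_i$ be the witness of $f_i$. For $i\ne j$, independence gives $\Pr(f_i(x_j)>U(x_j))\le p/\mu$. The expected number of such ordered pairs is less than $n^2/(8\mathsf S)\le n/2$.

Take an outcome with at most $n/2$ such pairs, and delete one index from each. At least $\mathsf S+1$ indices remain, and any two satisfy

$$f_i(x_i)-f_i(x_j)>2\rho+U(x_i)-U(x_j)\ge\rho.$$

This contradicts the definition of $\mathsf S$. For the mirror statement, replace $f$ by $1-f$. ∎

### Proof of Lemma 8.3

**The algorithm is well defined.** Take any probability distribution on the dissenters, and let $p'$ be the largest mass it gives to the set $W$ of a challenge. Apply Lemma 8.2 to $\hat Q+\theta$ and $\hat Q-\theta$ on the available features. This gives $1\le16\mathsf Sp'/\rho$. The minimax theorem for finite games now supplies the distribution in line 1.

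In line 3, the members of $G_{h+1}$ strictly above $U_h(x)$ have mass less than $p$, and so do those strictly below $L_h(x)$. By Lemma 8.2,

$$q(G_{h+1}\setminus G_h)\le16\mathsf Sp/\rho=1/(4\ell).$$

By induction every $G_h$ has mass at least $3/4$, so the quantiles exist. Moreover, $G_1$ retains mass at least $1/4\geq p$ from each of $W$ and $W'$. Hence $u_0-l_0\ge\theta$.

**The average of $\Phi$.** Each $\tau_h^\pm$ has $q$-mean exactly $p$. The rewards therefore cancel and the widths telescope:

$$\sum_fq(f)Z(f)=p\sum_{h<\ell}\gamma^h(A_h^++A_h^-)\ge p\,(u_0-l_0-\gamma^\ell-10H\rho)\ge20pH\rho.$$

Here we used $\gamma^\ell\le\rho$. Since $|A_h^\pm|\le2$, we have $|Z|\le4H$ and $\sum q|Z|\le4Hp$. Using $e^y\le1+y+y^2$ for $|y|\le1$,

$$\sum_fq(f)e^{-\eta Z(f)}\le1-20\eta pH\rho+16\eta^2H^2p\le1-\kappa.$$

Thus $\sum q\Phi\le e^\kappa(1-\kappa)\le1$.

**The accurate function.** Suppose $f^\circ\in G_{h+1}$. Since $z_{h+1}$ maximizes $U_{h+1}$ and $f^\circ$ is within $\rho$ of $Q^*$,

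$$l_{h+1}-3\rho\le V^*(s_{h+1})\le u_{h+1}+3\rho.$$

For $h+1=\ell$ this is trivial. Condition on the past and on $z_h$. If $f^\circ\in I_h^+$, then

$$u_h\le Q^*(z_h)+\rho\le\mathbb E[r_h+\gamma u_{h+1}]+4\rho,$$

so $\mathbb EA_h^+\le-\rho$. In the same way, $f^\circ\in I_h^-$ implies $\mathbb EA_h^-\le-\rho$.

Let $Y$ be term $h$ of $Z(f^\circ)$, and let $\sigma=\gamma^h(\tau_h^+(f^\circ)+\tau_h^-(f^\circ))\le2$. Both $\tau_h^\pm$ are determined before the outcome of $z_h$. Hence $\mathbb EY\le-\rho\sigma$ and $|Y|\le2\sigma$, which gives

$$\mathbb Ee^{\eta Y}\le1-\eta\rho\sigma+4\eta^2\sigma^2\le1.$$

Conditioning successively on the steps of the test yields $\mathbb Ee^{\eta Z(f^\circ)}\le1$. ∎

### Proof of Lemma 8.4

**Dissents.** A test changes the total weight by $2w(W)(\sum q\Phi-1)\le0$, so $w(f^\circ)\le1$ at all times. By convexity,

$$\frac1{1-\lambda+\lambda\Phi}\le1-\lambda+\frac\lambda\Phi.$$

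A completed test therefore never increases the expectation of $1/w(f^\circ)$. If $f^\circ\in W$, it multiplies this expectation by at most $e^{-\kappa}$.

Consider a round of learner $j$ in which $f^\circ$ dissents. A test meets at most $\lceil\ell/\Delta\rceil$ audits after its first step, so one is started and completed with probability at least $\alpha_j$. The coins that decide this are independent of the challenge and of the environment. Lemma 8.3 thus applies conditionally on completion. Such a round multiplies the expectation of $1/w(f^\circ)$ by at most

$$1-\alpha_j\frac{\rho}{16\mathsf S_j}\cdot\frac\kappa2\le e^{-a},\qquad a=\frac{\alpha_j\rho^4}{1024\,\mathsf S_j^2\,\ell}.$$

Let $N$ count the rounds so far in which $f^\circ$ has dissented. Then $e^{aN}/w(f^\circ)$ is a nonnegative supermartingale over rounds, starting at $|F_j|$. By Ville's inequality, $N$ ever exceeds $B_j$ with probability at most $\delta'/(4(j+1)^2)$. Summing over $j$ proves the first claim.

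**Paid rounds.** In paid round $t$, some shortlisted $f_t$ and available $z_t$ satisfy $|f_t(z_t)-\hat Q_t(z_t)|>\theta+4\rho$. The function $f_t$ dissented in at most $B_0$ earlier rounds. Color the rounds greedily with $B_0+1$ colors, giving $t$ a color used by none of those rounds.

Suppose that $u<t$ have the same color, and that $\hat Q_u(z_u)$ and $\hat Q_t(z_t)$ lie in the same bin. Then

$$|f_t(z_t)-f_t(z_u)|>(\theta+4\rho)-\rho-(\theta+2\rho)=\rho.$$

Each combination of color and bin thus contains at most $\mathsf E_0(\rho)$ rounds. ∎

### Proof of Theorem 8.5

Let $\mathcal G$ be the event in Lemma 8.4. All learners $i\ge j$ are valid. On $\mathcal G$, at the steps that reach line 4 of Algorithm 2, a valid free learner $i$ is $\omega$-accurate on all available actions with at most $B_i$ exceptions. A valid paid learner has no exceptions, because $f^\circ$ stays on its shortlist. Hence learner $j$ is never discarded.

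Each learner below $j$ is used in at most $2B_j+1$ steps at which it clashes with $j$. So all but $4jB_j$ greedy steps use a $3\omega$-accurate prediction. Their gaps are at most $6\omega\le\epsilon/(4H)$.

Call the remaining greedy steps and all steps of paid tests *bad*. On $\mathcal G$, their number is at most the quantity in parentheses in the theorem, which we denote by $b$.

Condition on everything that precedes the coins of an audit $t$. Step $t+i$ belongs to a free test only if the current test survives this audit, or if a new one starts in the $\ell$ steps ending at $t+i$. This has probability at most $(\ell+1)\chi\le\epsilon/(4H)$. By (1),

$$\mathrm{loss}_t\le\frac\epsilon4+\frac\epsilon4+H\Pr(\mathcal G^c\mid\mathcal F_t)+a_t,\qquad a_t=\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_i\gamma^i\mathbf 1\{t+i\text{ is bad}\}\,\Big|\,\mathcal F_t\Big].$$

By Doob's inequality, with probability at least $1-\delta/2$ the third term never exceeds $\epsilon/2$. In that case $\mathrm{TCE}_\Delta\le A:=\sum_ta_t$.

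For every $t$ we have $\mathbb E[\sum_{u\ge t}a_u\mid\mathcal F_t]\le Hb$. Summing over the last index repeatedly gives

$$\mathbb EA^n\le n!\,\mathbb E\sum_{t_1\le\dots\le t_n}a_{t_1}\cdots a_{t_n}\le n!\,(Hb)^n.$$

Thus $\mathbb Ee^{A/(2Hb)}\le2$, and $A\le2Hb\ln(4/\delta)$ with probability at least $1-\delta/2$. ∎

## Appendix B: Lower Bounds

### Proof of Lemma 3.2

Let $\tau$ be the first of the $n$ audits at which their running sum of losses exceeds $2\epsilon n$, with $\tau=\infty$ if there is none. The event that $t$ is one of these audits and $t<\tau$ lies in $\mathcal F_t$. By (1), $\mathbb E\sum_{t<\tau}Y_t\le2\epsilon n$.

Markov's inequality gives $\Pr(\tau=\infty,\ \sum Y_t\ge8\epsilon n)\le1/4$. So $\tau<\infty$ with probability at least $1/4$, and then $\mathrm{TCE}_\Delta\ge2\epsilon n-\epsilon n$. ∎

### Proof of Theorem 8.6

We specify each MDP by its transitions and a function $Q$ with $|Q-1/2|\le2\xi$. The reward on a transition $(s,a,s')$ takes values in $\{0,1-\gamma\}$ and has mean $Q(s,a)-\gamma\max_{a'}Q(s',a')$. This is possible because $\xi\le1/(16H)$. Then $Q$ solves the Bellman equation, so $Q^*=Q$. Where a quantity is infinite, we use arbitrarily large finite sets.

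**(a)** Let $x_1,\dots,x_{\mathsf S}$ be an isolated set, with $d_i$ isolating $x_i$, and put $f_i=(\xi-d_i(\cdot,x_i))_+$. MDP $i$ has one state, one action for each point, and $Q=1/2+f_i$.

Every action other than $i$ has gap $\xi$ and a reward law that does not depend on $i$. By averaging, for some $i$ the algorithm avoids action $i$ during the first $\lfloor\mathsf S/2\rfloor$ steps with probability at least $1/2$. Apply Lemma 3.2.

**(b)** Let $P\subseteq\mathcal L(\mathcal D)$ have at least four members, with pairwise distances above $7\xi$. Put $p=\xi/(32\mathsf S(\xi))$. Let $U$ and $L$ be the upper and lower $p$-quantiles under the uniform measure on $P$, defined as in Algorithm 1.

By Lemma 8.2, at least half of $P$ lies between $L-2\xi$ and $U+2\xi$. Hence $U(x)-L(x)>3\xi$ at some $x$. So for some multiple $v$ of $\xi$, each of the sets $\{f(x)\ge v+\xi\}$ and $\{f(x)\le v-\xi\}$ contains at least a fraction $p$ of $P$. Recursing from a largest $P$ gives a complete binary tree of depth $\lfloor\mathsf K(7\xi)/\ln(1/p)\rfloor$, whose nodes are labeled by pairs $(x,v)$.

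For each leaf, choose a function $f$ in it. The corresponding MDP walks from the root to this leaf whatever the agent does. A node $(x,v)$ has two actions, with feature $x$, tags $(v,\pm)$, and

$$Q=\tfrac12\pm\max\{-\xi,\min\{\xi,f(x)-v\}\}.$$

The leaf is absorbing, with its own tag and $Q=1/2$.

Every internal node on the path has value $1/2+\xi$, so rewards reveal nothing about later branches. For a uniformly random leaf, the steps independently have gap $2\xi$ with probability $1/2$. With probability at least $1/2$, at least half of the audited steps have this gap. Fix a leaf for which this holds, and apply Lemma 3.2.

**(c)** Let $m=\lfloor H\ln(1/\xi)/2\rfloor$, $k=\lfloor m/\Delta\rfloor$ and $T=\xi^{-3k}$. Our assumptions give

$$k\ge2,\qquad H\le m\le\xi^{-2}/32,\qquad\xi\le\gamma^m\le1/2.$$

*The corridor.* Its positions are $0,\dots,m-1$. *Retreating* leads to position $0$ and has mean reward $(1-\gamma)/2$. *Advancing* leads to the next position modulo $m$ and has mean reward $(1-\gamma)/2-\xi^4$. Advancing from $m-1$ is a *probe*, and earns an additional $b\in[0,\xi/2]$. Let $Q_b$ and $V_b$ be the optimal values. We need three facts.

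1. If $b=0$, then $V_b\equiv1/2$ and advancing has gap $\xi^4$.
2. $|Q_b-Q_{b'}|\le2|b-b'|$, since probes are at least $m$ steps apart.
3. If $b=\xi/2$, then every retreat has gap at least $4\xi^3$.

To see the third, note that always advancing gives $V_b(0)\ge\frac12+\frac{\xi^2}2-H\xi^4\ge\frac12+\frac{\xi^2}4$. Retreating is therefore worth

$$V_b(0)-(1-\gamma)\big(V_b(0)-\tfrac12\big)\le V_b(0)-4\xi^3.$$

If $V_b(h)\ge V_b(0)$ and $h<m-1$, then advancing is optimal at $h$, and its Bellman equation gives $V_b(h+1)\ge V_b(h)$. By induction $V_b(h)\ge V_b(0)$ for all $h$, which proves the fact.

*The MDPs.* Take an ordered isolated sequence $x_1,\dots,x_n$, with $d_i$ isolating $x_i$. Put $f_0=0$ and $f_i=(\xi-d_i(\cdot,x_i))_+$.

A state consists of a phase $j\le n$ and a position $h$, initially $(1,0)$. With probability $1/T$, a step leads to $(\min\{j+1,n\},0)$. Otherwise the position moves as in the corridor. Action $a$ at $(j,h)$ has feature $x_j$ and tag $(h,a)$. In $M_i$ its value is $Q_{f_i(x_j)/2}(h,a)$. By fact 2, $M_i$ fits $\mathcal D$ with tags.

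*Behavior in $M_0$.* Suppose that the algorithm does not lose $\epsilon n/32$ on $M_0$. Call an audit *costly* if its loss exceeds $2\epsilon$. With probability at least $3/4$ there are at most $n/32$ costly audits. So some phase $i<n$ contains a costly audit with probability at most $1/4+1/16$.

By fact 1, at an audit that is not costly the agent advances with conditional probability at most $2\epsilon/\xi^4=2\xi^4$. A probe ends a run of $m$ advances within its phase, and this run includes at least $k$ audits. Phase $i$ has expected length $T$. Summing over the starting time of the run, the probability that phase $i$ has a probe but no costly audit is at most

$$T(2\xi^4)^k=(2\xi)^k\le1/16.$$

The phase is shorter than $T/16$ with probability at most $1/16$. Thus, with probability at least $9/16$, phase $i$ lasts at least $T/16$ steps and contains no probe.

*Behavior in $M_i$.* Since $f_i$ vanishes on $x_1,\dots,x_{i-1}$, the reward laws of $M_0$ and $M_i$ agree until the agent probes in phase $i$ or leaves it. The only exception is the transition into phase $i$. There the means differ by at most $\xi$, so the total variation distance is at most $\xi H\le1/16$. The event above therefore has probability at least $1/2$ in $M_i$.

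Put $n'=\xi^{-2k}\ge m$. Since $(n'+1)\Delta\le T/16$, on this event the first $n'$ audits of phase $i$ and their blocks of $\Delta$ steps lie inside the phase. Any $m$ consecutive steps there include a retreat. By fact 3 and $\gamma^\Delta\ge\xi$,

$$\sum Y_t\ge\xi\cdot4\xi^3\cdot\frac{n'}{2m}\ge64\,\xi^6n'\ge8\epsilon n'.$$

By Lemma 3.2, the algorithm loses $\epsilon n'=\epsilon^{1-k/4}$ on $M_i$. Finally, $H/\epsilon\le\epsilon^{-9/8}$ and $k=\lfloor H\ln(1/\epsilon)/(16\Delta)\rfloor$ give

$$\Gamma\le\epsilon^{-21(k+1)}.\tag{2}$$

For $k\ge2$ this is at most $\epsilon^{-32k}$, so $\epsilon^{-k/4}\ge\Gamma^{1/128}$. ∎

A deterministic algorithm never advances at an audit of $M_0$ that is not costly. Against such an algorithm, $T$ and $n'$ may be taken arbitrarily large.

## Appendix C: Consequences

### Proof of Theorem 8.7

With $J=\lceil1/\epsilon\rceil$ tags, consider the family on $X\times\{1,\dots,J\}$ that uses a member of $\mathcal D$, capped at $1$, within each tag and distance $1$ between tags. Its isolation numbers are at most $J$ times those of $\mathcal D$. By taking products of covers, its entropy at radius $\rho/2$ is at most $J\mathsf K(\rho/4)$.

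Apply Theorem 8.5 to this family, once with only a paid learner and once with only one free learner. Since $1/\alpha_1\le(\Gamma H/\epsilon)^{O(1)}$, the better of the two gives, for every $\epsilon\le1/2$,

$$\mathrm{TCE}^*_\Delta\le\big(\Psi(\rho/4)\,H/\epsilon\big)^{O(1)}.\tag{3}$$

Under the hypotheses of the theorem, $H\le1/\epsilon$ and $\rho/4\ge\epsilon^2$. This proves the upper bound.

For the lower bound, let $R=(1+\mathrm{TCE}^*_\Delta)/\epsilon$, so that $R\ge1/\epsilon\ge\Delta$. Theorem 8.6(a) gives $\mathsf S(\xi)\le R^{O(1)}$. Part (b) then gives $\mathsf K(7\xi)\le R^{O(1)}$. If $k\ge2$, part (c) gives $\min\{\mathsf E(\xi),\Gamma\}\le R^{O(1)}$. If $k\le1$, then (2) gives $\Gamma\le R^{42}$. All three quantities are nonincreasing in the radius, so $\Psi(7\xi)\le R^{O(1)}$. ∎

### Proof of Corollary 8.8

Sufficiency follows from (3). For (a) we use Lemma 8.1, and for (b) we use $\Gamma\le H/\epsilon$.

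For necessity, take $H=2$. Let $1/\xi$ be the least integer above $\max\{n,7/r,n_0\}$, where $n_0$ is a large constant. Theorem 8.7 gives $\Psi(r)\le\epsilon^{-C'}$ for a constant $C'$ that does not depend on $n_0$. This proves (b). When $\Delta=1$, we have $\Gamma\ge\epsilon^{-\ln(1/\epsilon)}>\epsilon^{-C'}$ for large $n_0$. Hence $\mathsf E(r)\le\epsilon^{-C'}$, which proves (a). ∎

### Proof of Theorem 8.9

**(a)** Let $\mathcal D_j$ contain the multiples of the Euclidean distance by factors up to $2^j\Lambda_0$. Its isolation numbers are packing numbers, and Lemma 8.1 bounds its entropy. All three are polynomial in $2^j\Lambda_0/\rho$. Apply Theorem 8.5 with $j=0$ if $\Lambda\le\Lambda_0$, and with $j=\lceil\log_2(\Lambda/\Lambda_0)\rceil$ otherwise.

**(b)** Use the MDPs of Theorem 8.6(c) for the discrete metric on $n=\lfloor32b/\epsilon\rfloor+1$ points. Number the tags $0,\dots,2m-1$. Give the state-action with tag $u$ and phase $j$ the feature whose first coordinate is $(u+j/(2n))/(2m)$ and whose other coordinates are zero.

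Features with different tags are at least $1/(4m)$ apart. So in $M_0$, $Q^*$ has Lipschitz constant at most $4m\xi^4\le1$. Any two features are at least $1/(4mn)$ apart, so every $M_i$ has Lipschitz constant at most $4mn\le b/\epsilon^2$. These functions extend to the cube with the same constants. Since $\epsilon n/32>b$, the first alternative of Theorem 8.6(c) is excluded.

**(c)** Let $g$ be attainable, and let $n$ be a large eighth power. Apply (b) with $\epsilon=1/n$, $H=n^{1/8}/16$ and $b=g(n)$. This gives

$$g(g(n)^3)\ge g(n^2g(n))\ge\frac1n\exp\Big(\frac{n^{1/8}\ln^2n}{2048}\Big)\ge\exp(n^{1/8}).$$

Monotonicity extends the bound, with exponent $1/9$, to all large $n$.

For the converse, put $n_0=\max\{H,1/\epsilon\}$ and use (a) with $\Lambda_0=g(n_0)$. If $\Lambda\le\Lambda_0$, the cost is at most $g(n_0)^{O(1)}$. Otherwise

$$\Gamma\le\exp(4n_0^2)\le g(g(n_0))^4\le g(\Lambda)^4,$$

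and the cost is at most $g(\Lambda)^{O(1)}$. ∎
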